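# Blind error estimation for CUR approximation below the noise floor

Claude

*Autonomous unpublished manuscript*

## Abstract

CUR approximations are often built from measurements that are noisy and can be taken only once. Sampling the residual then estimates the distance to the noisy data, whereas the experimenter needs the distance to the signal. We construct a finite-sample confidence interval for the root-mean-square distance to the signal on the unread $m\times n$ block. We assume that the residual entries are independent and sub-exponential with a known bound on their scale, and that the noise-free residual has rank at most a known $K$. The distributions and variances are unknown and may differ between entries. If the rank is in fact $\rho$, then $Q$ extra entries give an interval of squared length $\sqrt{K\rho/Q}+K/\min(m,n)$, up to a logarithmic factor. Whenever this quantity is below the scale of the data, no procedure improves on it in the worst case by more than logarithmic factors, even with adaptive queries. We obtain matching bounds of the same kind for whole columns and, in square matrices, for scattered entries. As a consequence, we determine up to logarithms when rank-adaptive confidence sets exist for completing a square matrix under unknown noise.

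## 1 Introduction

A CUR decomposition approximates a matrix from a few of its rows and columns. This makes it attractive when each entry is the outcome of an expensive experiment. In that setting one must also decide when to stop measuring. Error estimators based on random sketches [1, 2, 3] do not help, because they need matrix-vector products.

Lazzarino, Pearce and Pritchard [4] addressed this problem, with spectro-microscopy as their application. They estimate $\|\mathbf A-\mathbf A_{\rm CUR}\|_F$ from a few extra columns and attach approximate Gaussian and bootstrap intervals. They also show that without prior information an isolated large entry defeats every estimator that reads few columns.

Measured data present a second obstacle. The matrix is $\mathbf A=\mathbf L+\mathbf Z$, where $\mathbf L$ is a low-rank signal and $\mathbf Z$ is noise, and the aim is to recover $\mathbf L$. Once the approximation is more accurate than a single measurement, its residual consists mostly of noise. The noise floor could be subtracted if the variances were known, or removed by repeating measurements. We consider the case where neither is possible, as when the noise varies across a specimen and measuring damages it.

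The closest earlier result is negative. Carpentier, Klopp, Löffler and Nickl [5] studied confidence sets for matrix completion that are valid over a range of ranks and shrink at the rate of the true rank. Such sets exist if the variance is known or entries can be sampled repeatedly. They do not exist in general if the variance is unknown and uniformly scattered entries are each seen once. This leaves two questions: how much can be certified, and whether a better choice of entries helps.

We answer both, up to logarithmic factors. Suppose the residual entries are independent, sub-exponential and of at most unit scale. Require the interval to be valid whenever the noise-free residual has rank at most $K$, and measure its length when the rank is at most $\rho$. The best squared length is then as follows, with every value capped at a constant.

| Extra measurements | Optimal squared length |
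|---|---|
| $Q$ entries, chosen adaptively | $\sqrt{K\rho/Q}+K/\min(m,n)$ |
| $q$ whole columns, chosen adaptively | $\sqrt{K\rho}/q+K/\min(m,n)$ |
| $Q$ scattered entries on average, $m=n$ | $n\sqrt{K\rho}/Q+K/n$ |

One estimator attains all three rates without knowing $\rho$. The first rate is attained by a random square block, so its cost is essentially independent of the size of the matrix. In the worst case, $q$ whole columns are worth no more than a $q\times q$ block. Adding one such block to a scattered sample also restores the adaptivity ruled out in [5], over a range of ranks that is optimal up to logarithms.

Several ingredients have precedents. Holding out a block is the basis of bi-cross-validation [6]. Products along cycles are used to estimate spectral moments [7, 8] and to test network models [9], including after a fitted model has been subtracted [10]. Lower bounds by moment matching are standard in distribution estimation [11], and the dependence on two ranks is analogous to the price of tolerance in distribution testing [12]. Here we control the four-cycle statistic after a data-dependent spectral truncation, with no incoherence or spectral gap assumption. We also carry out moment matching against adaptive entry queries.

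## 2 Preliminaries

### 2.1 Notation

Matrices are real and written in bold capitals. We write $\mathbf F_{i,:}$ and $\mathbf F_{:,j}$ for rows and columns, $\sigma_i(\mathbf F)$ for the singular values in decreasing order, and $\mathbf F_k$ for the rank-$k$ truncated SVD. The entrywise product is $\circ$, and $\|\mathbf F\|_{\max}$ is the largest modulus of an entry. Throughout, $m,n\ge2$ and
$$N=\min(m,n),\qquad \ell=\log(4mn),\qquad 1\le\rho\le K\le N .$$
The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.2 The CUR Decomposition of a Noisy Matrix

Let $\mathbf A=\mathbf L+\mathbf Z$, where $\mathbf L$ is deterministic and $\mathbf Z$ has independent centered entries. Let
$$\mathbf A_{\rm CUR}=\mathbf A(:,\mathcal J)\,\mathbf U\,\mathbf A(\mathcal I,:)$$
be computed by any method that reads only the rows $\mathcal I$ and the columns $\mathcal J$. The core $\mathbf U$ may be truncated or regularized. We condition on this computation and put
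$$\mathbf Y=(\mathbf A-\mathbf A_{\rm CUR})(\mathcal I^c,\mathcal J^c)\in\mathbb R^{m\times n},\qquad \mathbf D=\mathbb E\mathbf Y=(\mathbf L-\mathbf A_{\rm CUR})(\mathcal I^c,\mathcal J^c).$$
Each entry of $\mathbf Y$ costs one new measurement, and $\operatorname{rank}\mathbf D\le\operatorname{rank}\mathbf L+\operatorname{rank}\mathbf U$. Our target is the noise-free error
$$\varepsilon(\mathbf D)=\|\mathbf D\|_F/\sqrt{mn}.$$

We call $\mathbf Y$ *admissible* if its entries are independent and
$$\mathbb E|\mathbf Y_{ij}|^p\le p!/2\qquad\text{for } p=2,3,\dots$$
In particular $\|\mathbf D\|_{\max}\le1$. After division by a known bound on the scale, this covers bounded, Gaussian and Poisson measurements. Some such bound is needed to exclude the isolated large entry of [4]. Every admissible $\mathbf Y$ occurs as a CUR residual: take $\mathbf A=\operatorname{diag}(1,\mathbf Y)$ and $\mathcal I=\mathcal J=\{1\}$.

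A *procedure* reads entries of $\mathbf Y$ and returns an interval.

- It is *$K$-honest* if the interval contains $\varepsilon(\mathbf D)$ with probability at least $0.95$, for every admissible $\mathbf Y$ with $\operatorname{rank}\mathbf D\le K$.
- Its *resolution at rank $\rho$* is the least $w$ such that the squared length is at most $w$ with probability at least $0.95$, for every admissible $\mathbf Y$ with $\operatorname{rank}\mathbf D\le\rho$.

### 2.3 Concentration Inequalities

We use two consequences of [13, Theorems 1.1 and 6.2] and one martingale inequality.

**Chernoff.** Let $\mathbf G$ be a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $R$. Each of
$$\sqrt{\lambda_{\min}(\mathbf G)}\ge\sqrt{\lambda_{\min}(\mathbb E\mathbf G)}-\sqrt{2Ru},\qquad \sqrt{\lambda_{\max}(\mathbf G)}\le\sqrt{\lambda_{\max}(\mathbb E\mathbf G)}+\sqrt{2Ru}$$
fails with probability at most $ke^{-u}$.

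**Bernstein.** Let $\mathbf F\in\mathbb R^{m'\times n'}$ have independent centered entries with $\mathbb E|\mathbf F_{ij}|^p\le\frac{p!}2R^{p-2}v$ for all integers $p\ge2$. Then
$$\mathbb P(\|\mathbf F\|_2\ge x)\le(m'+n')\exp\Big(-\frac{x^2}{2v\max(m',n')+2Rx}\Big).$$

**Burkholder–Doob** [14]. For a martingale $(f_t)$ starting at zero and $r\ge2$,
$$\big\|\max_t|f_t|\big\|_{L^r}\le r\,\Big\|\Big(\sum_t(f_t-f_{t-1})^2\Big)^{1/2}\Big\|_{L^r}.$$

## 3 Residual-Sampling Error Estimators

Applied to $\mathbf Y$, the squared estimator of [4] is unbiased for $\|\mathbf Y\|_F^2$. Averaging also over the noise gives
$$\mathbb E\|\mathbf Y\|_F^2=\|\mathbf D\|_F^2+\sum_{i,j}\operatorname{Var}(\mathbf Y_{ij}).$$
Reading more columns does not reduce the second term. Only the rank of $\mathbf D$ distinguishes it from noise, and that distinction has a limit.

**Proposition 1.** *Every $K$-honest procedure has resolution at least $K/N$ at every rank, even if it reads all of $\mathbf Y$.*

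*Proof.* By symmetry assume $N=n$. Let $\mathbf Y$ have independent uniform signs, so that $\mathbf D=\mathbf 0$. If the resolution is $w$, the interval lies below $\sqrt w$ with probability at least $0.9$.

The same law of $\mathbf Y$ arises if we first draw $\mathbf D$ with uniform signs in $K$ columns and zeros elsewhere, and then add sign noise to the zero columns only. Each such $\mathbf D$ has rank at most $K$ and $\varepsilon(\mathbf D)^2=K/n$. So the interval contains $\sqrt{K/n}$ with probability at least $0.95$. The two events intersect, which gives $w\ge K/n$. ∎

## 4 Blind error estimator

The large singular values of $\mathbf D$ can be read from the SVD of a sample. The small ones are hidden by noise, and bounding each by the noise level would cost a factor $K$. We instead measure them collectively, through the sum over rectangles
$$\Phi(\mathbf F)=\sum_{i\ne i',\,j\ne j'}\mathbf F_{ij}\mathbf F_{ij'}\mathbf F_{i'j}\mathbf F_{i'j'}.$$
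Each term contains four different entries, so independent noise causes no bias. Inclusion–exclusion gives the fast formula
$$\Phi(\mathbf F)=\|\mathbf F\mathbf F^\top\|_F^2-\sum_i\|\mathbf F_{i,:}\|^4-\sum_j\|\mathbf F_{:,j}\|^4+\sum_{i,j}\mathbf F_{ij}^4. \tag{1}$$

**Choice of extra entries.** Select each row with probability $a$, each column with probability $b$, and each position with probability $\gamma$, all independently. Denote the indicators by $\xi_i$, $\zeta_j$ and $\boldsymbol\Omega_{ij}$. We read $\mathbf Y_{ij}$ when all three equal one. With $\mathbf S=\operatorname{diag}(\xi_i/\sqrt a)$ and $\mathbf S'=\operatorname{diag}(\zeta_j/\sqrt b)$, the rescaled sample is
$$\mathbf X=\frac{\mathbf S(\boldsymbol\Omega\circ\mathbf Y)\mathbf S'}{\gamma\sqrt{mn}}.$$
Blocks correspond to $\gamma=1$, whole columns to $a=\gamma=1$, and scattered entries to $a=b=1$.

**Number of extra entries.** Accuracy is governed by the expected number of measurements in a selected row or column, whichever is smaller:
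$$d=\gamma\min(am,bn).$$

**Algorithm 1.** Here $C_0$ and $C_1$ are sufficiently large absolute constants.

1. Set $\tau=C_0\sqrt{\ell/d}$. If $\tau>1$, return $[0,1]$.
2. Form $\mathbf X$, and let $\hat r$ be the number of its singular values exceeding $\tau$.
3. Compute
$$\hat s=\max\{\Phi(\mathbf X-\mathbf X_{\hat r}),0\}+(1+\hat r)\tau^4,\qquad \hat t=C_1\big(\sqrt{K\hat s}+K/N\big).$$
4. Return the intersection of $[0,1]$ with
$$\Big[\ \|\mathbf X_{\hat r}\|_F-\tau\sqrt{\hat r},\ \ \|\mathbf X_{\hat r}\|_F+\tau\sqrt{\hat r}+\sqrt{\hat t}\ \Big].$$

For a $q\times q$ block, this needs one SVD and $O(q^3)$ further operations.

### 4.1 Analysis

**Theorem 1.** *Algorithm 1 is $K$-honest. For every $\rho\le K$, its resolution at rank $\rho$ is at most*
$$C\Big(\frac{\ell\sqrt{K\rho}}{d}+\frac KN\Big).$$

The case $\tau>1$ is immediate, so assume $\tau\le1$. Put $\mathbf M=\mathbf D/\sqrt{mn}$ and split its SVD as $\mathbf M=\mathbf H+\mathbf T$, where $\mathbf H$ contains the singular values exceeding $2\tau$. Define
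$$h=\operatorname{rank}\mathbf H,\qquad t=\|\mathbf T\|_F^2,\qquad s=\|\mathbf T\mathbf T^\top\|_F^2,\qquad \bar s=s+t/N.$$

The rows of $\mathbf M$ have squared norm at most $1/m$, and its columns at most $1/n$. The same holds for $\mathbf H$ and $\mathbf T$, whose rows and columns are orthogonal projections of those of $\mathbf M$. From $\mathbf H=\mathbf M\mathbf H^\dagger\mathbf M$ we get $|\mathbf H_{ij}|\le1/(2\tau\sqrt{mn})$. Therefore
$$\mathbf M_{ij}^2,\ \mathbf T_{ij}^2\le\frac3{\tau^2mn},\qquad\text{and}\qquad \frac1N,\ \frac1{\gamma am},\ \frac1{\gamma bn}\le\tau^2. \tag{2}$$

The first lemma says that sampling moves singular values by at most $\tau$. Noiseless bounds of this type appear in [15].

**Lemma 1.** *With probability at least $0.999$, at most $4am$ rows and $4bn$ columns are selected, and*
$$\|\mathbf X-\mathbf S\mathbf M\mathbf S'\|_2\le\tau/2,\qquad \max_i|\sigma_i(\mathbf X)-\sigma_i(\mathbf M)|\le\tau,\qquad \|\mathbf X-\mathbf S\mathbf H\mathbf S'\|_2\le3\tau .$$

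*Proof.* Let $\mathbf F$ be a fixed matrix with at most $\max(m,n)$ columns and squared row norms at most $R$. Compress $\mathbf F^\top\mathbf S^2\mathbf F$ to the span of the first $i$ right singular vectors of $\mathbf F$, and also to the orthogonal complement of the first $i-1$. Apply the lower Chernoff bound to the first compression and the upper bound to the second, with $u=7\ell$. The Courant–Fischer theorem and a union bound over $i$ give
$$\max_i|\sigma_i(\mathbf S\mathbf F)-\sigma_i(\mathbf F)|\le4\sqrt{R\ell/a} \tag{3}$$
except with probability $e^{-5\ell}$. The transposed statement holds for $\mathbf S'$.

Applied to the all-ones vectors, (3) bounds the numbers of selected rows and columns. Applied to each column of $\mathbf M$ and $\mathbf T$, with (2), it shows that all columns of $\mathbf S\mathbf M$ and $\mathbf S\mathbf T$ have norm at most $2/\sqrt n$. Now apply (3) to $\mathbf F\in\{\mathbf M,\mathbf T\}$, and then, conditionally on $\mathbf S$, to the columns of $\mathbf S\mathbf F$. This gives
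$$\max_i|\sigma_i(\mathbf S\mathbf F\mathbf S')-\sigma_i(\mathbf F)|\le12\sqrt{\ell/d}\le\tau/2 .$$

Given $\mathbf S$ and $\mathbf S'$, the matrix $\mathbf X-\mathbf S\mathbf M\mathbf S'$ has independent centered entries. Also
$$\mathbb E|\boldsymbol\Omega_{ij}\mathbf Y_{ij}/\gamma-\mathbf D_{ij}|^p\le2^p\gamma^{1-p}p!/2 .$$
Bernstein's inequality applies on the selected block with $R=2/d$ and $v\max(m',n')\le16/d$. For large $C_0$, it gives the first bound except with probability $e^{-5\ell}$. The other two follow from Weyl's inequality and $\|\mathbf T\|_2\le2\tau$. The total failure probability is at most $(2n+7)e^{-5\ell}\le0.001$. ∎

Next we study the statistic that we would compute if $\mathbf H$ were known. Let $\widetilde{\mathbf X}=\mathbf X-\mathbf S\mathbf H\mathbf S'$.

**Lemma 2.** *We have $s-2t/N\le\mathbb E\Phi(\widetilde{\mathbf X})\le s$ and*
$$\operatorname{Var}\Phi(\widetilde{\mathbf X})\le C\big(\tau^4\bar s+(1+h)^2\tau^8\big).$$

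*Proof.* Write $\widetilde{\mathbf X}=\mathbf S\mathbf W\mathbf S'$, where $\mathbf W=\boldsymbol\Omega\circ\mathbf Y/(\gamma\sqrt{mn})-\mathbf H$ has independent entries and mean $\mathbf T$. Put $\alpha_i=\xi_i/a$ and $\beta_j=\zeta_j/b$. Then
$$\Phi(\widetilde{\mathbf X})=\sum_{i\ne i',\,j\ne j'}\alpha_i\alpha_{i'}\beta_j\beta_{j'}\mathbf W_{ij}\mathbf W_{ij'}\mathbf W_{i'j}\mathbf W_{i'j'}$$
is multilinear in independent variables. Its mean is $\Phi(\mathbf T)$, which lies in $[s-2t/N,s]$ by (1) and the bounds on rows and columns.

Let $\mathbf P_{ij}=\mathbb E\mathbf W_{ij}^2\le1/(\gamma mn)+\mathbf T_{ij}^2$. By (2),
$$\frac{\mathbf P_{ij}}{ab}\le4\tau^2,\qquad \sum_j\frac{\mathbf P_{ij}}a\le2\tau^2,\qquad\sum_i\frac{\mathbf P_{ij}}b\le2\tau^2. \tag{4}$$

For a row set $I$ and a column set $J$, define $V_{I,J}$ as follows. Keep the terms whose rectangle uses all of $I$ and $J$. Replace every variable by its mean, except the $\alpha_i$, $\beta_j$ and $\mathbf W_{ij}$ with $i\in I$ and $j\in J$.

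Expand $\Phi(\widetilde{\mathbf X})$ into monomials in the centered variables. These monomials are orthogonal. Those involving exactly the rows $I$ and columns $J$ occur in $V_{I,J}$ with the same coefficients. Hence
$$\operatorname{Var}\Phi(\widetilde{\mathbf X})\le\sum_{(I,J)\ne(\emptyset,\emptyset)}\mathbb EV_{I,J}^2 .$$
By symmetry there are five cases for $(|I|,|J|)$. Put
$$\boldsymbol\Gamma=\mathbf T\mathbf T^\top,\qquad g_{ii'}=\boldsymbol\Gamma_{ii'}^2-\sum_j\mathbf T_{ij}^2\mathbf T_{i'j}^2 .$$
We have $\sum_{i'}|g_{ii'}|\le(\boldsymbol\Gamma^2)_{ii}+\boldsymbol\Gamma_{ii}/n\le5\tau^2/m$. Also $\sum_{i,i'}|g_{ii'}|\le\bar s$ and $|g_{ii'}|\le m^{-2}$.

*Case $(1,0)$.* Here $V=2\alpha_i\sum_{i'\ne i}g_{ii'}$. The total contribution is at most $20\tau^2\bar s/(am)\le20\tau^4\bar s$.

*Case $(2,0)$.* Here $V=2\alpha_i\alpha_{i'}g_{ii'}$. The total is at most $4\bar s/(am)^2\le4\tau^4\bar s$.

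*Case $(1,1)$.* Here $V=4\alpha_i\beta_j\mathbf W_{ij}k_{ij}$, where
$$k_{ij}=(\boldsymbol\Gamma\mathbf T)_{ij}-\mathbf T_{ij}\big(\|\mathbf T_{i,:}\|^2+\|\mathbf T_{:,j}\|^2-\mathbf T_{ij}^2\big).$$
Since $\sum k_{ij}^2\le8\tau^2s+8t/N^2\le8\tau^2\bar s$, the total is at most $C\tau^4\bar s$ by (4).

*Case $(2,1)$.* Here $V=4\alpha_i\alpha_{i'}\beta_j\mathbf W_{ij}\mathbf W_{i'j}(\boldsymbol\Gamma_{ii'}-\mathbf T_{ij}\mathbf T_{i'j})$. By (4), $\sum_j\mathbf P_{ij}\mathbf P_{i'j}/(a^2b)\le8\tau^4$. So the total is at most
$$C\tau^4\Big(\sum_{i,i'}\boldsymbol\Gamma_{ii'}^2+\sum_{i,i',j}\mathbf T_{ij}^2\mathbf T_{i'j}^2\Big)\le C\tau^4\bar s .$$

*Case $(2,2)$.* The total is at most $C\|\mathbf P\|_{(4)}^4/(ab)^2$, where $\|\cdot\|_{(4)}$ is the Schatten 4-norm. This norm is entrywise monotone on nonnegative matrices, and
$$\mathbf P\le\frac3{\gamma mn}\mathbf 1\mathbf 1^\top+2\,\mathbf H\circ\mathbf H\quad\text{entrywise.}$$
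The matrix $\mathbf H\circ\mathbf H$ has rank at most $h^2$. Its row sums are at most $1/m$ and its column sums at most $1/n$, so its spectral norm is at most $1/\sqrt{mn}$. Thus $\|\mathbf P\|_{(4)}/\sqrt{ab}\le(3+2\sqrt h)\tau^2$, and the total is at most $C(1+h)^2\tau^8$. ∎

The algorithm subtracts $\mathbf X_{\hat r}$, which depends on the noise. A deterministic estimate handles this dependence.

**Lemma 3.** *If $\|\mathbf F\|_2,\|\mathbf F'\|_2\le x$, then $|\Phi(\mathbf F)-\Phi(\mathbf F')|\le32x^4\operatorname{rank}(\mathbf F-\mathbf F')$.*

*Proof.* By (1),
$$\tfrac14\nabla\Phi(\mathbf F)=\mathbf F\mathbf F^\top\mathbf F-\operatorname{diag}(\|\mathbf F_{i,:}\|^2)\,\mathbf F-\mathbf F\operatorname{diag}(\|\mathbf F_{:,j}\|^2)+\mathbf F\circ\mathbf F\circ\mathbf F .$$
Each term has spectral norm at most $\|\mathbf F\|_2^3$. For the last term, this holds because it is a submatrix of $\mathbf F^{\otimes3}$. Integrate along the segment from $\mathbf F$ to $\mathbf F'$, using that the nuclear norm of $\mathbf F-\mathbf F'$ is at most $2x\operatorname{rank}(\mathbf F-\mathbf F')$. ∎

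*Proof of Theorem 1.* By Lemma 2 and Chebyshev's inequality, with probability at least $0.98$,
$$|\Phi(\widetilde{\mathbf X})-\mathbb E\Phi(\widetilde{\mathbf X})|\le C\big(\tau^2\sqrt{\bar s}+(1+h)\tau^4\big)\le\bar s/2+C(1+h)\tau^4 .$$
Assume this event and that of Lemma 1. Together they have probability at least $0.97$. Then
$$h\le\hat r\le\operatorname{rank}\mathbf D. \tag{5}$$
The matrices $\mathbf X-\mathbf X_{\hat r}$ and $\widetilde{\mathbf X}$ have norm at most $3\tau$, and their difference has rank at most $2\hat r$. Lemma 3 gives
$$|\Phi(\mathbf X-\mathbf X_{\hat r})-s|\le s/2+C\big(t/N+(1+\hat r)\tau^4\big). \tag{6}$$

*Coverage.* By (6), $s\le C(\hat s+t/N)$. Applying Cauchy–Schwarz to the $K$ largest squared singular values of $\mathbf T$,
$$t\le\sqrt{Ks}+\|\mathbf M-\mathbf M_K\|_F^2\le C\sqrt{K\hat s}+\frac{CK}N+\frac t2+\|\mathbf M-\mathbf M_K\|_F^2 .$$
For large $C_1$, therefore,
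$$t\le\hat t+2\|\mathbf M-\mathbf M_K\|_F^2. \tag{7}$$
The last term vanishes if $\operatorname{rank}\mathbf D\le K$. Since $\hat r\ge h$,
$$\|\mathbf M_{\hat r}\|_F\le\varepsilon(\mathbf D)\le\|\mathbf M_{\hat r}\|_F+\sqrt t .$$
By Lemma 1, $\|\mathbf M_{\hat r}\|_F$ is within $\tau\sqrt{\hat r}$ of $\|\mathbf X_{\hat r}\|_F$. So the interval contains $\varepsilon(\mathbf D)$.

*Length.* If $\operatorname{rank}\mathbf D\le\rho$, then $\hat r\le\rho$, $s\le16\rho\tau^4$ and $t/N\le4\rho\tau^4$. By (6), $\hat s\le C\rho\tau^4$, and hence
$$\hat t\le C\big(\sqrt{K\rho}\,\tau^2+K/N\big). \tag{8}$$
The squared length is at most $8\rho\tau^2+2\hat t$, which proves the theorem. ∎

Inequality (7) also covers residuals that are only approximately of rank $K$. On the same event, the lower endpoint remains valid, and the upper endpoint falls short by at most $\sqrt2\,\varepsilon(\mathbf D-\mathbf D_K)$.

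### 4.2 Worst case

We now show that Theorem 1 is optimal up to logarithmic factors.

**Theorem 2.** *Consider a $K$-honest, possibly randomized procedure of one of the following types, and define $d_*$ accordingly.*

- *(a) It reads at most $Q$ entries, chosen adaptively; $d_*=\sqrt Q$.*
- *(b) It reads at most $q$ whole columns, chosen adaptively; $d_*=q$.*
- *(c) It sees each entry independently with probability $\gamma$; $d_*=\gamma\sqrt{mn}$.*

*Then its resolution at rank $\rho$ is at least*
$$\max\Big\{\frac KN,\ \frac{c}{\ell^2\log^2(e\rho)}\min\Big(1,\frac{\sqrt{K\rho}}{d_*}\Big)\Big\}.$$

To match these bounds with Theorem 1, choose the design as follows.

- For (a), take $\gamma=1$ and $am=bn=\min(\sqrt Q/4,N)$.
- For (b), take $a=\gamma=1$ and $bn=q/4$.
- For (c) with $m=n$, take $a=b=1$.

In (a) and (b), return $[0,1]$ if the sample would exceed the budget. This does not happen on the event of Lemma 1. Since $\sqrt{K\rho}/N\le K/N$, we obtain the table in the introduction.

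The proof uses only sign data, where $\mathbf Y_{ij}\in\{-1,1\}$ has mean $\mathbf D_{ij}$. Such data are admissible. If an entry of $\mathbf D$ lies outside $[-1,1]$, we clip it when generating $\mathbf Y$. We may assume that exactly $Q\le mn$ distinct entries, or $q\le n$ distinct columns, are read.

Regard positions as edges of the complete bipartite graph on rows and columns. An edge set is *even* if all its degrees are even. The next lemma limits what adaptivity can achieve.

**Lemma 4.** *A simple graph with $Q$ edges has at most $(2Q)^{k/2}$ even subsets of size $k$.*

*Moreover, let $e_1,\dots,e_Q$ be distinct positions and $\chi_1,\dots,\chi_Q$ be martingale differences with $|\chi_t|\le2$, where $e_t$ is determined before step $t$. Define*
$$\Psi_k=\sum_{\substack{|E|=k\\ \{e_t:\,t\in E\}\text{ even}}}\ \prod_{t\in E}\chi_t .$$
*Then $\mathbb E|\Psi_k|\le(21\ell)^k(2Q)^{k/4}$.*

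*Proof.* The squared eigenvalues of the adjacency matrix sum to $2Q$, so there are at most $(2Q)^{j/2}/j$ cycles of length $j$. An even set is an edge-disjoint union of cycles. The generating function of the even sets is therefore bounded coefficientwise by
$$\exp\Big(\sum_{j\ge1}(z\sqrt{2Q})^j/j\Big)=\big(1-z\sqrt{2Q}\big)^{-1}.$$
This proves the first claim.

For a vertex set $U$, consider the $k$-subsets of $\{e_1,\dots,e_t\}$ whose set of odd-degree vertices is $U$. Let $n_{k,U}(t)$ be their number, and $\Psi_{k,U}(t)$ the sum of their products of $\chi$'s. Then
$$\Psi_{k,U}(t)-\Psi_{k,U}(t-1)=\chi_t\,\Psi_{k-1,U\triangle e_t}(t-1),$$
$$n_{k,U}(t)-n_{k,U}(t-1)=n_{k-1,U\triangle e_t}(t-1).$$
Set $\varrho_{k,U}=\max_t|\Psi_{k,U}(t)|/\sqrt{n_{k,U}(t)}$, with $0/0=0$. We show by induction that $\|\varrho_{k,U}\|_{L^\ell}\le(21\ell)^k$ for every $U$. This is clear for $k=0$.

The count $n_{k,U}(t)$ is nondecreasing, at most $2^Q$, and known before step $t$. For $0\le j\le Q$, keep only those increments of $\Psi_{k,U}$ for which $n_{k,U}(t)\le2^j$. This defines a martingale $f^{(j)}$. By the two recursions, its squared increments sum to at most
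$$4\cdot2^j\max_e\varrho_{k-1,U\triangle e}^2,$$
where $e$ ranges over all $mn$ positions. If $2^{j-1}<n_{k,U}(t)\le2^j$, then $\Psi_{k,U}(t)=f^{(j)}_t$. Hence
$$\varrho_{k,U}\le\sqrt2\,\max_j2^{-j/2}\max_t|f_t^{(j)}| .$$
Apply the Burkholder–Doob inequality, and bound the maxima over $j$ and $e$ by sums of $\ell$th powers. This gives
$$\|\varrho_{k,U}\|_{L^\ell}\le2\sqrt2\,\ell\,(Q+1)^{1/\ell}(mn)^{1/\ell}(21\ell)^{k-1}\le(21\ell)^k .$$
Finally, take $U=\emptyset$ and use the first claim. ∎

Put $\Lambda=20\ell$ and let $0<\theta\le\Lambda^{-2}$. For $x\in[0,1]$, define a random matrix $\mathbf G(x)$ of rank at most one. Let $\mathbf u\in\mathbb R^m$ have independent uniform signs, and let $\mathbf v\in\mathbb R^n$ be independent of it.

- In cases (a) and (c), $\mathbf G(x)=\sqrt{\theta x}\,\mathbf u\mathbf v^\top$, where $\mathbf v$ has independent uniform signs.
- In case (b), $\mathbf G(x)=\Lambda^{-1}\mathbf u\mathbf v^\top$, where $\mathbf v$ has independent Bernoulli$(\Lambda^2\theta x)$ entries.

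In all cases the entries of $\mathbf G(x)$ are symmetric, are bounded by $1/\Lambda$, and have variance $\theta x$. Adding $\mathbf G(x)$ increases the expected squared error to first order in $x$. The next lemma shows that the observations change only to second order.

**Lemma 5.** *Let $\varphi(\mathbf D)$ be the probability of a fixed event concerning the output of the procedure. There is $\Delta=C\ell^2d_*$ such that, whenever $\|\mathbf D\|_{\max}\le1/2$,*
$$\mathbb E\varphi(\mathbf D+\mathbf G(x))-\varphi(\mathbf D)=\sum_{p\ge2}\kappa_p(\theta x)^p,\qquad|\kappa_p|\le\Delta^p .$$
*The sum is finite, and the $\kappa_p$ do not depend on $x$.*

*Proof.* In cases (a) and (c), let $e_t=(i_t,j_t)$ be the positions read, and put
$$\chi_t=\frac{\mathbf Y_{e_t}}{1+\mathbf Y_{e_t}\mathbf D_{e_t}} .$$
Under $\mathbf D$, these are martingale differences bounded by 2. The likelihood ratio of the observations under $\mathbf D+\mathbf G(x)$ and under $\mathbf D$ is
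$$\prod_t\big(1+\sqrt{\theta x}\,\mathbf u_{i_t}\mathbf v_{j_t}\chi_t\big).$$
Averaging over $\mathbf u$ and $\mathbf v$ leaves only the even edge sets. In a simple bipartite graph, a nonempty even set has even size at least 4. So the expansion holds with $|\kappa_p|\le\mathbb E|\Psi_{2p}|$.

In case (a), Lemma 4 finishes the proof. In case (c), the positions are independent of $\mathbf Y$, so the products are orthogonal. The first part of Lemma 4 then gives $\mathbb E\Psi_k^2\le4^k\gamma^k(2mn)^{k/2}$, which suffices.

In case (b), put $y=\Lambda^2\theta x$. The values of $\mathbf v$ at the successively chosen columns are independent Bernoulli$(y)$ variables, independent of $\mathbf u$. Therefore
$$\mathbb E\varphi(\mathbf D+\mathbf G(x))=\sum_{E\subseteq\{1,\dots,q\}}y^{|E|}(1-y)^{q-|E|}\varphi_E .$$
Here $\varphi_E\in[0,1]$ is the probability of the event when $\mathbf u/\Lambda$ is added to the mean of the $t$th column read exactly for $t\in E$. If $|E|=1$, averaging over $\mathbf u$ restores the law of the perturbed column. So $\varphi_E=\varphi_\emptyset$, and the linear term vanishes. The coefficient of $y^p$ has modulus at most $\binom qp2^p\le(2q)^p$. Thus $|\kappa_p|\le(2q\Lambda^2)^p$. ∎

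*Proof of Theorem 2.* Let $w$ be the resolution. Proposition 1 gives $w\ge K/N$. Set
$$g=\lceil\log(e\rho)\rceil,\qquad\eta=\frac{10^{-4}}{g^2}\sqrt{\frac\rho K},\qquad\theta=\min\Big\{\frac1{4\Delta},\frac1{\Lambda^2\sqrt{K\rho}}\Big\},\qquad\mu=\theta K\eta .$$
It suffices to prove $w\ge c\mu$. If $N\mu$ is below a large absolute constant, this follows from $w\ge K/N$. So assume $N\mu$ is large. Since $\mu\le1$, $N$ is then large too.

*Bounded $K$.* Suppose $K$ is below a large constant. Then $\mu\le C\theta$, so we may assume $N\theta$ is large. Compare $\mathbf D=\mathbf 0$ with $\mathbf D=\mathbf G(1)$. The latter has $\varepsilon(\mathbf D)^2\ge\theta/2$ with probability at least $0.99$.

If $w<\theta/2$, the upper endpoint is below $\sqrt{\theta/2}$ with probability at least $0.9$ in the first case and at most $0.06$ in the second. Lemma 5 bounds the difference by $\sum_{p\ge2}4^{-p}=1/12$, a contradiction. From now on $K$ is large.

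*Matching moments.* We let a few strong components imitate many weak ones. Take the nodes $x_k=k^2/g^2$ for $1\le k\le g$, with Lagrange polynomials $L_k$. Since $0<\eta<x_1$,
$$|L_k(\eta)|\le|L_k(0)|=\frac{2\,(g!)^2}{(g-k)!\,(g+k)!}\le2 .$$
Put $\omega_k=\frac K2\eta^2L_k(\eta)/x_k^2$. Interpolating $x^{p-2}$ gives $\sum_k\omega_kx_k^p=\frac K2\eta^p$ for $2\le p\le g+1$. Also
$$\sum_k|\omega_k|\le2K\eta^2g^4\le\frac\rho{100},\qquad\sum_k|\omega_k|x_k\le2K\eta^2g^2\le\frac{K\eta}{5000}. \tag{9}$$
Write $\omega_k^\pm$ for the positive and negative parts. The measures
$$\nu_0=\sum_k\omega_k^+\delta_{x_k},\qquad\nu_1=\frac K2\delta_\eta+\sum_k\omega_k^-\delta_{x_k}$$
have equal moments of orders $2,\dots,g+1$.

For $z\in[0,1]$, draw a Poisson process with intensity $\nu_z=(1-z)\nu_0+z\nu_1$. Let $\mathbf D^z$ be the sum of independent matrices $\mathbf G(x)$, one for each point $x$ of the process, counted with multiplicity. Using $\cosh y-1\le y^2$ for $|y|\le1$,
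$$\mathbb E\exp(\pm\Lambda\mathbf D^z_{ij})\le\exp\Big(\Lambda^2\theta\int x\,d\nu_z\Big)\le e .$$
Consequently
$$\mathbb P(\|\mathbf D^z\|_{\max}>1/2)\le2e\,mn\,e^{-10\ell}\le0.001/K. \tag{10}$$

*The errors are separated.* By (9), $\mathbf D^0$ has at most $\rho/100$ summands on average, and $\mathbb E\,\varepsilon(\mathbf D^0)^2\le\mu/5000$. By Markov's inequality, with probability at least $0.98$,
$$\operatorname{rank}\mathbf D^0\le\rho,\qquad\varepsilon(\mathbf D^0)^2\le\mu/50 .$$

Since $K$ is large, with probability at least $0.99$ the matrix $\mathbf D^1$ has at most $K$ summands, of which at least $K/4$ have $x=\eta$. Let $\Xi$ be the sum of $\|\mathbf G\|_F^2/(mn)$ over all summands.

In cases (a) and (c), it follows that $\Xi\ge\mu/4$. In case (b), $n\Lambda^2\Xi$ dominates a binomial variable of mean at least $n\Lambda^2\mu/4$. This mean is large, so $\Xi\ge\mu/5$ except with probability $0.01$.

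Conditionally on everything except the vectors $\mathbf u$, the variable $\varepsilon(\mathbf D^1)^2$ has mean $\Xi$ and variance at most $2\Xi^2/m$. Hence, with probability at least $0.97$,
$$\operatorname{rank}\mathbf D^1\le K,\qquad\varepsilon(\mathbf D^1)^2\ge\mu/8 .$$

Suppose $w<\mu/25$, and let $\varphi$ be the probability that the upper endpoint is below $\sqrt{\mu/8}$. Since $50^{-1/2}+25^{-1/2}<8^{-1/2}$, honesty, the definition of $w$, and (10) give
$$\mathbb E\varphi(\mathbf D^0)\ge0.88,\qquad\mathbb E\varphi(\mathbf D^1)\le0.09. \tag{11}$$

*The observations are not separated.* Let $\nu=\nu_1-\nu_0$. Differentiating the Poisson probabilities gives
$$\frac d{dz}\mathbb E\varphi(\mathbf D^z)=\int\mathbb E\big[\varphi(\mathbf D^z+\mathbf G(x))-\varphi(\mathbf D^z)\big]\,d\nu(x).$$
The total variation of $\nu$ is at most $K$, so the event in (10) contributes at most $0.001$. Off that event, condition on $\mathbf D^z$ and apply Lemma 5. The terms of orders $2,\dots,g+1$ integrate to zero. Since $\theta\Delta\le1/4$, the remaining terms contribute at most
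$$\sum_{p\ge g+2}4^{-p}\int x^2\,d|\nu|\le4^{-g-1}\frac\rho{50}\le0.005 .$$
Integrating over $z$ gives $|\mathbb E\varphi(\mathbf D^1)-\mathbb E\varphi(\mathbf D^0)|\le0.006$, which contradicts (11). Thus $w\ge\mu/25$. ∎

## 5 Quantifying the uncertainty of a completed matrix

We return to the problem of [5]. Now $\mathbf Y$ is the data matrix itself and $\mathbf D$ is the signal. A procedure returns a ball $\{\mathbf F:\varepsilon(\mathbf F-\widehat{\mathbf D})\le\widehat R\}$. It is $K$-honest if the ball contains $\mathbf D$ with probability at least $0.95$, for every admissible $\mathbf Y$ with $\operatorname{rank}\mathbf D\le K$. Its resolution is defined as before, with $\widehat R^2$ in place of the squared length.

The benchmark is $\rho n/Q$. This is the minimax squared error for completing an $n\times n$ matrix of rank $\rho$ from $Q$ random entries, up to logarithms [16].

**Corollary 1.** *Let $m=n$, $n\le Q\le n^2$ and $\gamma=Q/n^2$.*

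1. *From scattered entries seen with probability $\gamma$, there is a $K$-honest ball whose resolution at every rank $\rho\le K$ is at most*
$$C\big(\ell\,n\sqrt{K\rho}/Q+K/n\big).$$
*Every $K$-honest ball based on these entries has resolution at least*
$$c\big(\ell^{-4}\min(1,n\sqrt{K\rho}/Q)+K/n\big).$$

2. *If one random block of expected size $Q$ is also read, there is a $K$-honest ball whose resolution at every rank $\rho\le K$ is at most*
$$C\ell\,\big(\rho n/Q+K/n\big).$$
*No sampling design gives a $K$-honest ball of resolution below $K/(4n)$.*

*Proof.* A ball of radius $\widehat R$ yields an interval of length $2\widehat R$ for $\varepsilon(\mathbf D)$. The lower bounds therefore follow from Theorem 2 and Proposition 1.

For the upper bounds, let $\mathbf X'$, $\tau'$ and $r'$ be the sample, threshold and rank in Algorithm 1 for the scattered entries. Thus $\tau'^2=C_0^2\ell n/Q$. If $\tau'>1$, return the unit ball around zero. Otherwise set $\widehat{\mathbf D}=n\mathbf X'_{r'}$. Here $\mathbf S$ and $\mathbf S'$ are identity matrices, so on the event of Lemma 1,
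$$r'\le\operatorname{rank}\mathbf D,\qquad\|\mathbf X'_{r'}-\mathbf M\|_2\le2\tau' .$$

Obtain $\tau$, $\hat r$ and $\hat t$ from Algorithm 1. In part 1 use the same scattered entries. In part 2 use a block with $a=b=\sqrt Q/n$, all of whose entries are read. In both cases $\tau\le\tau'$. By (5) and (7),
$$\varepsilon(\widehat{\mathbf D}-\mathbf D)\le\|\mathbf X'_{r'}-\mathbf H\|_F+\|\mathbf T\|_F\le4\tau'\sqrt{r'+\hat r}+\sqrt{\hat t}=:\widehat R .$$
A union bound gives coverage at least $0.95$. No independence between the two samples is used, so they may overlap.

If $\operatorname{rank}\mathbf D\le\rho$, then (8) gives
$$\widehat R^2\le C\big(\rho\tau'^2+\sqrt{K\rho}\,\tau^2+K/n\big).$$
With $\tau=\tau'$, this proves part 1. For part 2, use $\tau^2=C_0^2\ell/\sqrt Q$ and $2\sqrt{K\rho/Q}\le\rho n/Q+K/n$. ∎

Consider the regime where the benchmark $\rho n/Q$ is small, and ignore logarithms. With scattered entries, an honest ball attains the benchmark only when $K$ is comparable to $\rho$. With a designed sample, it can do so exactly when $K\lesssim\rho/\gamma$. An experiment that measures a fraction $\gamma$ of the entries can therefore overstate the rank by a factor $1/\gamma$ with no loss in the order of its guarantee.

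## 6 Discussion

We have determined, up to logarithmic factors, how accurately the noise-free error of a CUR approximation can be certified from single measurements with unknown variances. An interval of length $\delta$, relative to the scale of the data, takes about $K\rho/\delta^4$ extra entries. This holds down to $\delta^2\approx K/\min(m,n)$, below which no number of entries suffices.

The guarantees require independent noise, a bound on the scale and a bound on the rank. They concern the block outside the skeleton. The constants in Algorithm 1 have not been optimized, and we have not tested it numerically.

The upper and lower bounds differ by a factor of at most $C\log^5(4mn)$, and closing this gap remains open. It would also be useful to allow noise that is correlated along a scan line, and to calibrate the threshold from the data.

## References

1. E. N. Epperly and J. A. Tropp. Efficient error and variance estimation for randomized matrix computations. *SIAM J. Sci. Comput.*, 2024.
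2. L. Lazzarino, K. J. Pearce and N. Pritchard. Efficient error estimators for generalized Nyström. arXiv:2601.11493.
3. Fast on-the-fly error estimation for low-rank approximation. arXiv:2612.47622.
4. L. Lazzarino, K. J. Pearce and N. Pritchard. Blind error estimation for CUR approximation. arXiv:2609.23810.
5. A. Carpentier, O. Klopp, M. Löffler and R. Nickl. Adaptive confidence sets for matrix completion. *Bernoulli*, 2018.
6. A. B. Owen and P. O. Perry. Bi-cross-validation of the SVD and the nonnegative matrix factorization. *Ann. Appl. Stat.*, 2009.
7. W. Kong and G. Valiant. Spectrum estimation from samples. *Ann. Statist.*, 2017.
8. A. Khetan and S. Oh. Spectrum estimation from a few entries. arXiv:1703.06327.
9. J. Jin, Z. T. Ke and S. Luo. Optimal adaptivity of signed-polygon statistics for network testing. *Ann. Statist.*, 2021.
10. J. Jin, Z. T. Ke, S. Luo and M. Wang. Optimal estimation of the number of network communities. *J. Amer. Statist. Assoc.*, 2023.
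11. Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory*, 2016.
12. C. L. Canonne, A. Jain, G. Kamath and J. Li. The price of tolerance in distribution testing. arXiv:2106.13414.
13. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
14. D. L. Burkholder. Sharp inequalities for martingales and stochastic integrals. *Astérisque* 157–158, 1988.
15. W. Swartworth and D. P. Woodruff. Tight sampling bounds for eigenvalue approximation. *SODA*, 2025.
16. V. Koltchinskii, K. Lounici and A. B. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.*, 2011.
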